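\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\f}{\mathbf f}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\smin}{s_{\min}}

\title{Convolution-type Integral Equations with Rough Diffusion Have No Robust Multigrid or Small Neural Operator Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

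\begin{document}
\maketitle

\begin{abstract}
Image deblurring with edge-preserving regularization leads to linear systems whose matrix is the sum of a convolution and a diffusion operator with a rough coefficient. Multigrid methods converge slowly on these systems when the regularization parameter is small, and trained neural operators have recently been proposed as a remedy. In this paper, we prove that neither approach can be robust over all coefficients. We cut the $N$ pixels into $\ell\times\ell$ patches and count the bits that pass between patches. A multigrid cycle moves about $N/\ell$ numbers. For a Gaussian blur with variance of order $\log N$, and with $\ell$ a small power of $N$, we show that every accurate solver must move $N$ bits up to logarithmic factors, which is optimal. Consequently, multigrid methods, U-Nets and Fourier neural operators with at most $N^{1-\eta}$ parameters and modes need polynomially many cycles, even if they are retrained without limit for each coefficient. The result is unconditional, and it extends to the nonlinear total variation equation. The proof builds linear circuits out of the diffusion coefficient, using stripe patterns that the blur cannot resolve as gates.
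\end{abstract}

\section{Introduction}

Large linear systems on a grid are usually solved by iteration. The best iterative methods are \emph{robust}: their convergence rate depends neither on the grid size nor on the parameters of the equation. Multigrid methods come close to this ideal for diffusion equations \cite{XZ}, and circulant preconditioners play a similar role for convolution equations \cite{CN}. Image deblurring couples the two types. Total variation regularization \cite{ROF,VO}, like other edge-preserving diffusions, leads to a \emph{differential-convolution} equation, whose matrix is a blur plus a diffusion operator with a rough coefficient.

Chan, Chan and Wan \cite{CCW} observed in 1997 that relaxation does not smooth the error for such equations, because the eigenvectors with small eigenvalues are oscillatory. They proposed smoothers based on fast transforms, and found total variation much harder to treat than regularization with constant coefficients. Many preconditioners and multigrid schemes have followed, \textit{e.g.}, \cite{CCWong,BMK}. To our knowledge, none has been proved robust with respect to both the regularization parameter and the diffusion coefficient.

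Some recent studies replace the missing smoother by a neural operator. Chan and Li \cite{CL} train a Fourier neural operator (FNO) \cite{FNO} with a preconditioned loss and alternate it with Jacobi sweeps, and Li, Chu, Chan and Wan \cite{LCCW} train one neural smoother for each grid level. Their iteration counts hardly change with the problem size or the regularization parameter. The network in \cite{CL} is trained for one matrix, and the authors propose as a next step an operator that serves a whole class of systems, in the manner of Meta-MgNet \cite{CDX}. For diffusion alone, with uniformly bounded coefficients, small U-Nets can do this because they can emulate a V-cycle \cite{HGE}.

This paper asks whether such a solver can exist for the differential-convolution equation. Existing lower bounds do not decide the question. Networks of local layers cannot approximate a nonlocal inverse \cite{Fan}, but coarse grids remove that obstacle. Lower bounds on matrix-vector products \cite{DEM} treat the matrix as a black box, whereas a multigrid method reads its entries. Kyng and Zhang \cite{KZ} reduce general sparse systems to several structured classes, including total variation matrices on general graphs. Their conclusion is conditional, and it involves neither a pixel grid nor a blur.

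We show that the answer is negative. The main contributions are the following.
\begin{enumerate}
\item We prove that an accurate solver must move an amount of information proportional, up to logarithmic factors, to the \emph{area} of the patches of the image (Theorem \ref{thm:main}). A multigrid cycle moves an amount proportional to their \emph{perimeter}. The bound allows unlimited computation, randomization and training.
\item We deduce that multigrid methods and neural operators need a number of cycles that is polynomial in
\[
\Gamma=\min\Big\{e^{\sigma^2},\ \frac1\alpha,\ \frac{N}{p+\nu^2+1}\Big\}
\]
(Corollary \ref{cor:cycles}). Here $\sigma$ is the width of the blur in pixels, $\alpha$ is the regularization parameter, $p$ is the number of trained bits, and $\nu$ is the highest Fourier mode. None of the three terms can be dropped.
\item We extend the bound to the nonlinear total variation equation, where the blurred image is the only input and the number of parameters is unrestricted (Theorem \ref{thm:tv}).
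\item We show that a Gaussian blur and a two-valued diffusion coefficient can simulate planar linear circuits (Theorem \ref{thm:embed}). In particular, a nearly linear time solver of any kind would solve dense linear systems in nearly quadratic time (Corollary \ref{cor:dense}).
\end{enumerate}

Several ideas in the proof have a history. Counting the bits that cross a geometric cut goes back to Thompson \cite{Th}, and splitting information among independent instances is standard \cite{BJKS}. Quadratic communication bounds for linear systems appear in \cite{VWW,LLW}. They identify the matrix from an \emph{exact} solution, so they do not apply to a solver that stops at a tolerance. We use instead the smallest singular value of a random matrix, as Braverman et al.\ \cite{BHSW} did for gradient queries. That a long sum of private inputs reduces a protocol to linear information is the theme of \cite{HLY}. Here the central limit theorem plays that role.

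\section{Preliminaries}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or spectral norm.

\subsection{Differential-convolution equations}
We consider the equation
\begin{equation}\label{eq:cont}
-\alpha\nabla\cdot\big(a(z)\nabla u(z)\big)+\int\mathcal K(z-z')u(z')\,dz'=f(z)
\end{equation}
on a square, with zero boundary values and $1\le a\le1/\alpha$. It is discretized on $\Omega=\{1,\dots,n\}^2$, with $N=n^2$ pixels. Vectors are extended by zero to $\mathbb Z^2$. The kernel $\mathcal K(s)$ is proportional to $e^{-|s|^2/2\sigma^2}$, where $\sigma\ge1$, and has sum one over $\mathbb Z^2$. The coefficient matrix is
\begin{equation}\label{eq:A}
A_w=K+L_w,\qquad K=(\mathcal K(s-t))_{s,t\in\Omega},\qquad \x^\top L_w\x=\sum_{e=\{s,t\}}w_e(x_s-x_t)^2 .
\end{equation}
The sum runs over the nearest-neighbor edges that meet $\Omega$, and $w_e=\alpha a_e\in[\alpha,1]$. A vector $\x$ is an \emph{$\epsilon$-accurate} solution of $A_w\x=\y$ if
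\[
\|\x-A_w^{-1}\y\|_{A_w}\le\epsilon\|A_w^{-1}\y\|_{A_w}.
\]

\begin{lemma}\label{lem:symbol}
The generating function of $K$ is $\phi(\xi_1)\phi(\xi_2)$, where
\[
e^{-\sigma^2t^2/2}\le\phi(t)\le\min\{1,3e^{-\sigma^2t^2/2}\}\qquad(|t|\le\pi).
\]
The eigenvalues of $A_w$ lie between $\max\{e^{-\pi^2\sigma^2},\alpha/(3\sigma^2)\}$ and $9$.
\end{lemma}
\begin{proof}
Poisson summation gives $\phi(t)=\sum_je^{-\sigma^2(t+2\pi j)^2/2}/\sum_je^{-2\pi^2\sigma^2j^2}$. Pairing $j$ with $-j$ gives the lower bound. In the numerator, the two largest terms and the sum of the others are each at most $e^{-\sigma^2t^2/2}$. Next, $A_w$ dominates the Toeplitz matrix generated by $e^{-\sigma^2|\xi|^2/2}+4\alpha|\xi|^2/\pi^2$. This function is at least $e^{-\pi^2\sigma^2}$. It is also at least $\alpha/(3\sigma^2)$, as one sees by treating $|\xi|\le1/\sigma$ and $|\xi|>1/\sigma$ separately. Finally, $\|K\|\le1$ and $\|L_w\|\le8$.
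\end{proof}

\subsection{Multigrid methods and neural operators}
We model training as an arbitrary map from the weights $w$ to a string $\theta(w)$ of $p$ bits. It may depend on $w$ in any way, but not on the right-hand side.

\begin{definition}\label{def:multi}
A \textbf{multiscale algorithm} has $h$ channels, radius $\rho\ge1$, word length $\omega$ and highest mode $\nu$. The state of a pixel consists of $h$ multiples of $2^{-\omega}$ in $[-2^\omega,2^\omega]$, initially zero. A pixel $s$ knows its position, $\theta(w)$, $y_s$ and the weights of its four edges. There are two kinds of steps.
\begin{enumerate}
\item In a \emph{local step on level $j\ge0$}, each pixel of $2^j\mathbb Z^2$ replaces its state by an arbitrary function of what it knows and of the states of the pixels of $2^j\mathbb Z^2$ within distance $\rho2^j$.
\item In a \emph{global step}, the coefficients $N^{-1}\sum_su_se^{-2\pi i\xi\cdot s/n}$, $\|\xi\|_\infty\le\nu$, of every channel $u$ are computed with error at most $2^{-\omega}$. Each pixel replaces its state by an arbitrary function of what it knows, its state and all these coefficients.
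\end{enumerate}
The choice of the next step may depend on $\theta(w)$ and on the coefficients computed so far. At the end each pixel outputs $x_s$. A global step has length $1$, a local step on level $j$ has length $2^{-j}$, and the \textbf{length} $T$ of the algorithm is the largest total length of a run. The algorithm has accuracy $\epsilon$ if $\x$ is $\epsilon$-accurate for all $w$, all $\y$ with $\|\y\|_\infty=1$, and all admissible errors in the global steps.
\end{definition}

Multiplication by $A_w$ is, to working precision, a local step of radius $O(\sigma\sqrt\omega)$. Restrictions, prolongations, Galerkin products, Jacobi sweeps and convolution layers are local steps, and they may depend nonlinearly on the coefficient. Inner products, normalizations and the spectral part of a Fourier layer are global steps. Thus a V-cycle or a U-Net with a fixed number of layers per level has length $O(1)$, a W-cycle has length $O(\log n)$, and an FNO has length proportional to its depth. The hybrid iteration of \cite{CL} and Krylov acceleration are also of this form.

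\subsection{Patch solvers}
Our lower bound holds in a more permissive model. Cut $\Omega$ into $\ell\times\ell$ patches, allowing smaller patches along two sides, and give each patch a processor of unlimited power.

\begin{definition}\label{def:patch}
In a \textbf{patch solver}, each processor knows the weights of the edges that meet its patch. All processors know $\theta(w)$, the whole vector $\y$ and a shared random seed. They write bits on a board that all of them can read. The board and the common data determine who writes next and when the run stops. Each processor then outputs $\x$ on its patch. The \textbf{traffic} $B$ is the largest number of bits written in a run. The solver has accuracy $\epsilon$ if, for all $w$ and $\y$, the output is $\epsilon$-accurate with probability at least $0.9$.
\end{definition}

\begin{lemma}\label{lem:sim}
If $\ell\le n$ and $\nu\le n/\ell$, a multiscale algorithm of length $T$ can be run as a patch solver with the same accuracy and with traffic at most $Ch\rho\omega^3\,TN/\ell$.
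\end{lemma}
The proof is given in Appendix \ref{app:sim}.

\section{A hard family of integral equations}

A strong diffusion coefficient forces the solution to be nearly constant on a connected set of pixels, so such a set can serve as a wire. If three wires are interleaved in thin stripes, the blur sees only the sum of their values, so the stripes impose one linear equation. Elsewhere the blur can be prevented from seeing a wire at all, because weakly coupled pixels nearby can cancel its low frequencies. We now make this precise.

\subsection{Planar circuits}\label{sec:circuits}
A \emph{circuit} is a finite subgraph of the square lattice with all degrees at most three, in which some pairwise nonadjacent vertices are marked as \emph{gates}. Each gate has three edges, pointing left, right and up. The \emph{wires} are the components that remain when the gate vertices are removed, and each edge of a gate belongs to the wire of its other endpoint. Each wire carries an unknown, and a gate $g$ imposes the equation
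\[
\zeta_{g,1}+\zeta_{g,2}+\zeta_{g,3}=\beta_g
\]
on the unknowns of its left, right and upper wires. We write these equations as $\mathcal C\zeta=\beta$. The three wires need not be distinct. If they coincide, the gate fixes the value $\beta_g/3$, and we call it a \emph{pad}.

Take $\beta=0$ and consider a row of parallel wires. Without creating crossings, we can branch a wire, insert a wire of value zero by a pad, or replace two neighboring values $a,b$ by $-a-b$. Hence we can also negate a value and add two neighbors. We can exchange two neighbors by the classical crossover \cite{McC}:
\[
(a,b)\to(a,a,b,b)\to(a,e,b)\to(a,e,e,b)\to(b,a),\qquad e=-a-b.
\]
Follow the exchange by at most one addition or subtraction, and draw the resulting plane graph on the lattice. This gives four square \emph{tiles} of a fixed side $t_0$, with a port at the midpoint of each side, whose port values satisfy
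\begin{equation}\label{eq:tile}
\text{east}=\text{west}+\varepsilon\cdot\text{north},\qquad\text{south}=\text{north}+\varepsilon'\cdot\text{west}.
\end{equation}
The \emph{type} $(\varepsilon,\varepsilon')$ is $(0,0)$, $(1,0)$, $(-1,0)$ or $(0,1)$. The four ports lie on different wires. Starting from the west and north wires, each gate determines one new wire from earlier ones. Therefore, if the gate equations hold with errors at most $r$, then \eqref{eq:tile} holds with errors at most $Cr$.

Let $X_1,\dots,X_q\in\{0,\pm1\}^{d\times d}$ and $\mathbf c\in\mathbb R^d$. A \emph{window} consists of two rows of $q$ arrays, each made of $d\times d$ tiles. Facing ports of neighboring arrays are joined by straight lines.
\begin{itemize}
\item In each upper array, the diagonal tiles have type $(0,1)$ and the others have type $(0,0)$. The north ports are attached to pads of value zero.
\item In the $i$-th lower array, the tile in row $a$ and column $b$ has type $((X_i)_{ab},0)$.
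\item The west ports of the first lower array are attached to pads of value zero. The east ports of the last lower array are attached to pads with the values $\mathbf c$.
\end{itemize}
The west ports of the first upper array are the \emph{inputs}.

\begin{lemma}\label{lem:window}
If $\sum_iX_i\z=\mathbf c$, the equations of the window have a solution $\zeta$ with inputs $\z$ and $\|\zeta\|\le C(qd)^2\|\z\|$. Conversely, any wire values $\tilde\zeta$, with inputs $\tilde\z$, satisfy
\[
\Big\|\sum_iX_i\tilde\z-\mathbf c\Big\|\le C(qd)^3\|\mathcal C\tilde\zeta-\beta\|.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:tile}, each upper array passes $\z$ to the east and to the south, and the $i$-th lower array adds $X_i\z$ to the vector that travels east. There are $O(qd^2)$ wires, each with a value of size $O(q\sqrt d\|\z\|)$. If the gate errors are at most $r$, each copy of an input is in error by $O(qdr)$, and each final sum by $O((qd)^2r)$.
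\end{proof}

\subsection{Realizing a circuit with blur and diffusion}\label{sec:realize}
Fix an integer $k$ with $16k\le\sigma^2\le4^k$. Let $R$ be the smallest integer with $R\ge4\sigma\sqrt k$ and $R\equiv2\pmod6$. Note that $R\ge16k$. Magnify the circuit by the factor $10R$, so that its edges become lines one pixel wide. We assume that it lies in $\Omega$, at distance at least $10R$ from the boundary.

Near a gate $g$, use coordinates $(s_1,s_2)$ centered at its pixel $s_g$. We assign row $s_2$ to class $1$, $2$ or $3$ according as $s_2\bmod6$ lies in $\{0,1\}$, $\{3,4\}$ or $\{2,5\}$. Erase the rectangle $Q_g=[-3R,3R]\times[-R,R]$ and fill it as in Figure \ref{fig:gate}.
\begin{itemize}
\item Part 1 consists of the column $s_1=-3R$ and the pixels with $s_1\le R$ in rows of class 1.
\item Part 2 consists of the column $s_1=3R$ and the pixels with $s_1\ge-R$ in rows of class 2.
\item Part 3 consists of the pixels with $|s_1|\le R$ in rows of class 3, the pixels with $s_1=-R-1$ in rows not of class 1, and the pixels with $s_1=R+1$ in rows not of class 2.
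\end{itemize}
The parts are disjoint and connected. They touch the left, right and upper lines, respectively, and we add them to the corresponding wires. In the \emph{core} $U_g=[-R,R]^2$, every pixel in a row of class $i$ belongs to part $i$. Pixels that belong to no wire are called \emph{free}.

\begin{figure}[ht]
\centering
\begin{tabular}{c}
\texttt{1....333333333....2}\\[-3pt]
\texttt{11111111111113....2}\\[-3pt]
\texttt{11111111111113....2}\\[-3pt]
\texttt{1....333333333....2}\\[-3pt]
\texttt{1....32222222222222}\\[-3pt]
\texttt{1....32222222222222}\\[-3pt]
\texttt{1....333333333....2}
\end{tabular}
\caption{Seven consecutive rows of a gate. Parts 1 and 2 are combs, and part 3 winds between them. Dots are free pixels.}\label{fig:gate}
\end{figure}

Weights $w$ \emph{realize} the circuit if $w_e=1$ when both ends of $e$ lie in the same wire, and $2^{-12k}\le w_e\le2^{-6k}$ on all other edges. Two values are therefore enough. To the gate data $\beta$ we associate the image $\f=\sum_g(\beta_g/3)\mathbf 1_{Q_g}$.

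\begin{theorem}\label{thm:embed}
Let $w$ realize a circuit whose wires have at most $S$ pixels each, and suppose that $\mathcal C\zeta=\beta$. Let $\x$ be a $2^{-k}$-accurate solution of $A_w\x=K\f$, and let $\tilde\zeta$ be obtained by reading $\x$ at any one pixel of each wire. Then
\[
\|\mathcal C\tilde\zeta-\beta\|\le CS^{3/2}2^{-k}\|\zeta\|.
\]
\end{theorem}
The proof is given in Appendix \ref{app:embed}.

\subsection{The hard family}\label{sec:family}
Let $C_1$ be a large absolute constant, to be fixed in Appendix \ref{app:main}, and let $C_0$ be sufficiently large in terms of $C_1$. We assume that
\begin{equation}\label{eq:range}
\ell\ge C_0,\qquad C_0\log\ell\le\sigma^2\le\ell,\qquad\max\{\alpha,\epsilon\}\le\ell^{-C_0},\qquad N\ge\ell^{C_0}(p+1).
\end{equation}
Set
\[
k=\lceil C_1\log\ell\rceil,\qquad m=\lfloor\ell/(40t_0R)\rfloor,\qquad d=2m,\qquad q=m^{720}.
\]
Then $16k\le\sigma^2\le4^k$, $\alpha\le2^{-12k}$, $\epsilon\le2^{-k}$ and $\ell^{1/3}\le m\le\ell$. An array is at most $\ell/2$ pixels wide.

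We place a window in a block of $4\times(q+2)$ patches. Each of the $2q$ inner patches holds one array, at distance at least $\ell/5$ from the boundary of the patch, and the outer patches hold the pads attached to the ports. Every wire has $O(\ell^2)$ pixels. We fill $\Omega$ with $J\ge N/(48q\ell^2)$ such windows, so that
\begin{equation}\label{eq:count}
Jqm^2\ge\frac{cN}{\sigma^2\log\ell},\qquad\frac{p+1}{J}\le m^{-77}.
\end{equation}

A \emph{sign matrix} is a complex $m\times m$ matrix with entries $\pm1\pm\mathrm i$. As a map of $\mathbb C^m=\mathbb R^d$, it is a real matrix with entries $\pm1$. The $i$-th lower array of window $j$ stores a sign matrix $X_{j,i}$. A \emph{hard family} is any choice of realizing weights $w(X)$, for all $X=(X_{j,i})$, such that the weights of the edges that meet this array depend only on $X_{j,i}$, and all other weights are fixed.

\section{Analysis of multigrid and neural operator solvers}
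In this section, we first bound the traffic of a patch solver. We then derive the consequences for multiscale algorithms and for the total variation equation. Finally, we consider algorithms of an arbitrary form.

\subsection{A lower bound on the traffic}
\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $c_0>0$ such that, under \eqref{eq:range}, every patch solver for \eqref{eq:A} with $p$ trained bits and accuracy $\epsilon$ has traffic
\[
B\ge\frac{c_0N}{\sigma^2\log\ell}.
\]
This holds even if the solver is only required to be accurate on one hard family.
\end{theorem}
The proof is given in Appendix \ref{app:main}. Its idea is that solving a window for three random right-hand sides certifies that $\sum_iX_{j,i}$ is not nearly singular. Appendix \ref{app:entropy} shows that no such certificate exists until a fixed fraction of the stored bits has been revealed.

The bound is optimal up to logarithmic factors when $\sigma^2=O(\log\ell)$. If we round each weight to relative accuracy $\epsilon/2$, the exact solution of the rounded system is $\epsilon$-accurate. The rounded weights occupy $O(N\log(\epsilon^{-1}\log(2/\alpha)))$ bits. They can be written on the board, or they can be stored in $\theta(w)$, in which case no traffic is needed. Thus a solver cannot do much better than to copy the whole coefficient.

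\begin{remark}
Roughness of the coefficient is not by itself the obstacle. Replace $K$ by any positive multiple of the identity. The Schur complement of a patch on its boundary pixels is then a graph Laplacian plus a nonnegative diagonal matrix, so it is spectrally equivalent to a matrix with $O(\ell)$ nonzero entries \cite{BSS}. These sparse matrices give a robust preconditioner that needs $O(\ell)$ numbers from each patch. Theorem \ref{thm:main} shows that the blur destroys this possibility.
\end{remark}

\subsection{Convergence of multiscale algorithms}
\begin{corollary}\label{cor:cycles}
Let $\Gamma=\min\{e^{\sigma^2},1/\alpha,N/(p+\nu^2+1)\}$, and suppose that $\lfloor\Gamma^{1/C_0}\rfloor\ge\max\{C_0,\sigma^2\}$. Every multiscale algorithm with accuracy $1/\Gamma$ has length
\[
T\ge\frac{c\,\Gamma^{1/C_0}}{h\rho\omega^3\sigma^4}.
\]
\end{corollary}
\begin{proof}
The choice $\ell=\lfloor\Gamma^{1/C_0}\rfloor$ satisfies \eqref{eq:range}, $\nu\le n/\ell$ and $\log\ell\le\sigma^2$. Combine Lemma \ref{lem:sim} and Theorem \ref{thm:main}.
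\end{proof}

For example, take $\sigma^2=\log n$ and $\alpha=1/n$, so that the condition number is $O(n\log n)$. Fix $\eta\in(0,1)$, and suppose that $p+\nu^2\le N^{1-\eta}$ and $h\rho\omega=n^{o(1)}$. An iteration whose cycles have length $n^{o(1)}$ then needs at least $n^{\eta/C_0-o(1)}$ cycles to reach accuracy $1/n$. In particular, its convergence factor in the energy norm cannot stay away from one, whatever smoothers, transfer operators, loss function and training data are used.

Each term of $\Gamma$ has a reason. By Lemma \ref{lem:symbol}, Richardson iteration converges in
\[
O\big(\min\{e^{\pi^2\sigma^2},\sigma^2/\alpha\}\log(1/\epsilon)\big)
\]
steps. So, for small networks, the corollary says that at most a polynomial gain over this simplest method is possible. If all modes are allowed, one global step gives every pixel the whole problem.

\begin{remark}
There is no conflict with the experiments in \cite{CL}. They use $\sigma=1.5$ and constant or smooth coefficients, so they lie outside the range of the corollary.
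\end{remark}

\subsection{The total variation equation}
With smoothed anisotropic total variation, the regularized equation becomes $\mathcal F(\x)=\y$, where $\mathcal F$ is the gradient of
\[
\tfrac12\x^\top K\x+\alpha\sum_{e=\{s,t\}}\sqrt{(x_s-x_t)^2+\alpha^2}.
\]
This function is strongly convex, so $\mathcal F$ is invertible. There is now no coefficient to train on. In Definition \ref{def:patch} we therefore omit $w$ and $\theta$, and each processor knows $\y$ only on its own patch.

\begin{theorem}\label{thm:tv}
There is an absolute constant $C_2$ with the following property. Let $n$ be large, $\sigma^2=\log n$ and $\ell=\lfloor n^{1/C_0}\rfloor$. For some $\alpha\in[n^{-C_2},1]$, every patch solver that computes $\mathcal F^{-1}(\y)$ with Euclidean error at most $n^{-C_2}$, with probability at least $0.9$ for each $\|\y\|_\infty\le1$, has traffic at least $cN/\log^2n$.
\end{theorem}
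The proof is given in Appendix \ref{app:tv}. By the simulation in Lemma \ref{lem:sim}, a multiscale algorithm for this task with $\nu\le n/\ell$ and $h\rho\omega=n^{o(1)}$ has length at least $n^{1/C_0-o(1)}$, however many parameters it has.

\subsection{Algorithms of arbitrary form}
A method that uses all Fourier modes can move $N$ numbers in one step, so Theorem \ref{thm:main} does not limit its iteration count. For such methods, Theorem \ref{thm:embed} still gives a conditional obstruction.

\begin{corollary}\label{cor:dense}
Fix $a>0$. A system $X\z=\mathbf c$ with $X\in\{0,\pm1\}^{d\times d}$ and $\|X^{-1}\|\le d^a$ can be solved to relative error $d^{-a}$ by one $\epsilon$-accurate solve with a matrix \eqref{eq:A} and $O(N\log N)$ further operations. Here $n=O(d\log d)$, $\sigma^2=O(\log d)$, and $\alpha,\epsilon\ge d^{-O(1)}$.
\end{corollary}
\begin{proof}
Use one window with $q=1$, and take $\sigma^2=16k$, $\alpha=2^{-12k}$ and $\epsilon=2^{-k}$. Then $R=O(k)$ and $n=O(dk)$. Compute $K\f$ by the fast Fourier transform. Lemma \ref{lem:window} and Theorem \ref{thm:embed} give $\|\tilde\z-\z\|\le Cd^{a+5}N^{3/2}2^{-k}\|\z\|$. It suffices to take for $k$ a large multiple of $\log d$.
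\end{proof}

\section{Conclusion and future works}
In this work, we proved that differential-convolution equations with a Gaussian blur and an arbitrary diffusion coefficient have no robust solver that communicates only through the perimeters of patches. This covers multigrid methods and neural operators with substantially fewer parameters and modes than pixels, and it persists for the nonlinear total variation equation. A robust solver of this kind must restrict the coefficient, the width of the blur or the regularization parameter.

Our results concern the worst case, and the exponent $1/C_0$ is very small. Most of the loss comes from the central limit theorem, which requires many patches per window. The theorems therefore exclude uniform convergence estimates, but they do not predict iteration counts at practical image sizes. It would be interesting to determine the true exponent of $1/\alpha$, and to find geometric conditions on an image that rule out interleaved wires and restore robustness.

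\begin{thebibliography}{99}\small
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, \emph{An information statistics approach to data stream and communication complexity}, J. Comput. System Sci., 68 (2004), pp. 702--732.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp. 1704--1721.
\bibitem{BMK} M. Bolten, S. P. MacLachlan and M. E. Kilmer, \emph{Multigrid preconditioning for regularized least-squares problems}, arXiv:2306.11067, 2023.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, \emph{The gradient complexity of linear regression}, in Conference on Learning Theory, 2020.
\bibitem{CCW} R. H. Chan, T. F. Chan and W. L. Wan, \emph{Multigrid for differential-convolution problems arising in image processing}, in Workshop on Scientific Computing, Springer, 1997, pp. 58--72.
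\bibitem{CCWong} R. H. Chan, T. F. Chan and C.-K. Wong, \emph{Cosine transform based preconditioners for total variation deblurring}, IEEE Trans. Image Process., 8 (1999), pp. 1472--1478.
\bibitem{CL} R. H. Chan and L. Li, \emph{Solving convolution-type integral equations using preconditioned neural operators}, arXiv:2605.07365, 2026.
\bibitem{CN} R. H. Chan and M. K. Ng, \emph{Conjugate gradient methods for Toeplitz systems}, SIAM Rev., 38 (1996), pp. 427--482.
\bibitem{CDX} Y. Chen, B. Dong and J. Xu, \emph{Meta-MgNet: Meta multigrid networks for solving parameterized partial differential equations}, J. Comput. Phys., 455 (2022), 110996.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{Ed} A. Edelman, \emph{Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl., 9 (1988), pp. 543--560.
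\bibitem{Fan} V. Fanaskov, \emph{Neural multigrid architectures}, arXiv:2402.05563, 2024.
\bibitem{Good} N. R. Goodman, \emph{The distribution of the determinant of a complex Wishart distributed matrix}, Ann. Math. Statist., 34 (1963), pp. 178--180.
\bibitem{HGE} C. Hei{\ss}, I. G\"uhring and M. Eigel, \emph{Multilevel CNNs for parametric PDEs}, arXiv:2304.00388, 2023.
\bibitem{HLY} K. Hosseini, S. Lovett and G. Yaroslavtsev, \emph{Optimality of linear sketching under modular updates}, in Computational Complexity Conference, 2019.
\bibitem{Kl} B. Klartag, \emph{Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets}, J. Geom. Anal., 28 (2018), pp. 2008--2027.
\bibitem{KZ} R. Kyng and P. Zhang, \emph{Hardness results for structured linear systems}, arXiv:1705.02944, 2017.
\bibitem{LCCW} L. Li, Y. K. Chu, R. Chan and J. Wan, \emph{A level-wise training scheme for learning neural multigrid smoothers with application to integral equations}, arXiv:2603.01064, 2026.
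\bibitem{LLW} Y. Li, H. Lin and D. P. Woodruff, \emph{$\ell_p$-regression in the arbitrary partition model of communication}, arXiv:2307.05117, 2023.
\bibitem{FNO} Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart and A. Anandkumar, \emph{Fourier neural operator for parametric partial differential equations}, in International Conference on Learning Representations, 2021.
\bibitem{McC} W. F. McColl, \emph{Planar crossovers}, IEEE Trans. Comput., C-30 (1981), pp. 223--225.
\bibitem{ROF} L. I. Rudin, S. Osher and E. Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), pp. 259--268.
\bibitem{Th} C. D. Thompson, \emph{Area-time complexity for VLSI}, in ACM Symposium on Theory of Computing, 1979, pp. 81--88.
\bibitem{VWW} S. S. Vempala, R. Wang and D. P. Woodruff, \emph{The communication complexity of optimization}, in ACM-SIAM Symposium on Discrete Algorithms, 2020.
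\bibitem{VO} C. R. Vogel and M. E. Oman, \emph{Fast, robust total variation-based reconstruction of noisy, blurred images}, IEEE Trans. Image Process., 7 (1998), pp. 813--824.
\bibitem{XZ} J. Xu and L. Zikatanov, \emph{Algebraic multigrid methods}, Acta Numer., 26 (2017), pp. 591--721.
\end{thebibliography}

\appendix
\section{Entropy and small singular values}\label{app:entropy}

In this section $m$ is large, $q=m^{720}$ and $\tau=m^{-15}$. We identify $\mathbb C^{m\times m}$, with the Frobenius norm, with $\mathbb R^D$, where $D=2m^2$. The sign matrices form the cube $\{\pm1\}^D$. The smallest singular value $\smin$ is a $1$-Lipschitz function on $\mathbb R^D$.

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are taken with natural logarithms. The conditional total correlation
\[
\TC(X_1,\dots,X_q\mid\Pi)=\sum_iH(X_i\mid\Pi)-H(X_1,\dots,X_q\mid\Pi)
\]
is the expected relative entropy of the conditional joint law with respect to the product of its marginals. We use Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$, and the variational inequality
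\begin{equation}\label{eq:DV}
\E_{\mu}\varphi\le\mathrm{KL}(\mu\,\|\,\mu_0)+\log\E_{\mu_0}e^{\varphi}.
\end{equation}
We also need two facts about a standard Gaussian vector $Z\in\mathbb R^D$, viewed as a complex matrix. First, $\Prob(\smin(Z)\le t)=1-e^{-mt^2/2}$ \cite{Ed}. Second, $|\det Z|^2$ is distributed as a product of independent variables $\chi^2_2,\chi^2_4,\dots,\chi^2_{2m}$ \cite{Good}. Hence $\log|\det Z|^2$ has mean $m\log(2m/e)+O(\log m)$ and variance $O(\log m)$.

\begin{lemma}\label{lem:clt}
Let $Y_1,\dots,Y_q$ be independent random vectors in $\{\pm1\}^D$, let $Y=q^{-1/2}\sum_iY_i$, and let $\tilde Y$ be Gaussian with the same mean and covariance. Then $|\E F(Y)-\E F(\tilde Y)|\le\Lip(F)\,m^{-118}$ for every Lipschitz function $F$.
\end{lemma}
\begin{proof}
This is Lindeberg's argument. Convolve $F$ with $\mathcal N(0,t^2I)$. This changes $F$ by at most $\Lip(F)t\sqrt D$, and it makes the third derivatives in unit directions at most $C\Lip(F)t^{-2}$. Replace the $Y_i$ one at a time by Gaussian vectors with the same mean and covariance. By Taylor's formula, each replacement changes the expectation by at most $C\Lip(F)t^{-2}(D/q)^{3/2}$. With $t=D^{1/3}q^{-1/6}$, the total error is at most $C\Lip(F)D^{5/6}q^{-1/6}$.
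\end{proof}

Let $F_t$ be the function $2-\smin/t$, truncated to $[0,1]$. If $E=q^{-1/2}\sum_iX_i$ with independent uniform sign matrices $X_i$, then Lemma \ref{lem:clt} applied to $F_t$ gives
\begin{equation}\label{eq:smallball}
\Prob(\smin(E)\le t)\le2mt^2+m^{-118}/t.
\end{equation}

The next lemma bounds such a probability from below. See \cite{Kl} for a general result on Gaussian neighborhoods of complex hypersurfaces.

\begin{lemma}\label{lem:jensen}
Let $V\subset\mathbb C^{m\times m}$ be a complex subspace with orthogonal projection $P_V$, let $G\sim\mathcal N(0,vP_V)$ with $0<v\le1$, and let $M$ be a fixed matrix. Suppose that $|\det(M+G)|>2^m|\det M|$ with probability at least $3/4$. Then $\Prob(\smin(M+G)\le\tau)\ge m^{-35}/5$.
\end{lemma}
\begin{proof}
The polynomial $\det(M+\cdot)$ is not identically zero on $V$, so $\Phi(t)=\E\log|\det(M+tG)|$ is finite for $t>0$. Let $n_1(t)$ be the number of zeros of $P(z)=\det(M+zG)$ in $|z|\le t$. If $n_1(1)=0$, then factoring $P$ gives $|P(1)|\le2^m|P(0)|$. Hence $\E n_1(1)\ge3/4$. The law of $G$ is invariant under multiplication by unit complex numbers, so Jensen's formula gives
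\begin{equation}\label{eq:j1}
\Phi(t_2)-\Phi(t_1)=\E\int_{t_1}^{t_2}n_1(t)\frac{dt}t\ge\frac34\log\frac{t_2}{t_1}\qquad(1\le t_1<t_2).
\end{equation}
Let $G'$ be an independent copy of $G$, and let $n_2(t)\le m$ count the zeros of $\det(M+G+zG')$ in $|z|\le t$. The matrix $G+zG'$ has the law of $\sqrt{1+|z|^2}\,G$. With $r=\tau/(2m^2)$, Jensen's formula therefore gives
\[
\Phi(\sqrt{1+4r^2})-\Phi(\sqrt{1+r^2})=\E\int_r^{2r}n_2(t)\frac{dt}t\le m\Prob(n_2(2r)\ge1).
\]
By \eqref{eq:j1}, the left side is at least $\frac38\log\frac{1+4r^2}{1+r^2}\ge r^2$. If $n_2(2r)\ge1$ and $\|G'\|_F\le m^2$, then $\smin(M+G)\le2rm^2=\tau$. Since $\Prob(\|G'\|_F>m^2)\le e^{-m}$, the required probability is at least $r^2/m-e^{-m}\ge m^{-35}/5$.
\end{proof}

\begin{lemma}\label{lem:key}
There is an absolute constant $\delta>0$ such that the following holds for large $m$. Let $X_1,\dots,X_q$ be independent uniform sign matrices and $E=q^{-1/2}\sum_iX_i$. Let $\Pi$ be a random variable with finitely many values such that
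\[
\sum_iI(X_i;\Pi)\le\delta qm^2,\qquad\TC(X_1,\dots,X_q\mid\Pi)\le m^{-76}.
\]
If the event $\mathcal A$ is determined by $\Pi$ and $\Prob(\mathcal A)\ge1/2$, then
\[
\Prob\big(\mathcal A\text{ and }\smin(E)\le2\tau\big)\ge m^{-35}/20 .
\]
\end{lemma}
\begin{proof}
Put $\gamma=1/200$ and $\delta=\gamma^4/640$. Let $\mu_i$ and $\Sigma_i$ be the conditional mean and covariance of $X_i$ given $\Pi$. Given $\Pi$, let $\tilde E$ be Gaussian with mean $\mu=q^{-1/2}\sum_i\mu_i$ and covariance $\Sigma=q^{-1}\sum_i\Sigma_i$. Use Pinsker's inequality to pass to the product of the conditional marginals, and then apply Lemma \ref{lem:clt}. For every event $\mathcal B$ determined by $\Pi$ and every $F$ with values in $[0,1]$, this gives
\begin{equation}\label{eq:compare}
\big|\E\,\mathbf 1_{\mathcal B}\,(F(E)-F(\tilde E))\big|\le m^{-38}+\Lip(F)\,m^{-118}.
\end{equation}

\emph{Step 1: the norm and determinant of $\tilde E$.} Define
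\begin{align*}
\mathcal G&=\{Y:\|Y\|_F^2\le(1+\gamma)D,\ |\det Y|^2\ge(m/4)^m\},\\
\mathcal G_0&=\{Y:\|Y\|_F^2\le(1+\gamma/2)D,\ |\det Y|^2\ge(m/2)^m,\ \smin(Y)\ge1/m\}.
\end{align*}
By the facts about $Z$, we have $\Prob(Z\in\mathcal G_0)=1-o(1)$. Perturbing a matrix of $\mathcal G_0$ by at most $m^{-2}$ multiplies each singular value by at least $1-1/m$, so the result lies in $\mathcal G$. Apply Lemma \ref{lem:clt} and \eqref{eq:compare} to $F=\max\{0,1-m^2\operatorname{dist}(\cdot,\mathcal G_0)\}$. We obtain $\Prob(\tilde E\in\mathcal G)=1-o(1)$.

\emph{Step 2: the covariance.} Given $\Pi$, let $\Delta$ be the average over $i$ of the relative entropy of the law of $X_i$ with respect to the uniform law. Then $\E\Delta\le\delta D$, so $\Delta\le\gamma^4D/64$ with probability at least $0.9$. Fix such a value of $\Pi$.

For $X$ uniform on the cube, $\E e^{\langle a,X\rangle}\le e^{\|a\|^2/2}$. Using \eqref{eq:DV} with $\varphi=\langle\mu_i,\cdot\rangle$ gives $q^{-1}\sum_i\|\mu_i\|^2\le2\Delta$, and hence $\operatorname{tr}\Sigma\ge D-2\Delta$. Let $Q$ be the projection onto the eigenvectors of $\Sigma$ with eigenvalues at least $1-\gamma$, and let its rank be $D-j$. For $\lambda=\gamma^2/4$,
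\[
\E e^{\lambda\|QX\|^2/2}=\E e^{\sqrt\lambda\langle QZ,X\rangle}\le\E e^{\lambda\|QZ\|^2/2}=(1-\lambda)^{-(D-j)/2}.
\]
By \eqref{eq:DV}, it follows that $\operatorname{tr}(Q\Sigma)\le2\Delta/\lambda+(1+\lambda)(D-j)$. Since $\operatorname{tr}\Sigma\le\operatorname{tr}(Q\Sigma)+(1-\gamma)j$, we get
\[
\gamma j\le2\Delta+2\Delta/\lambda+\lambda D\le\gamma^2D/2 .
\]
The complex subspace $V=\operatorname{range}(Q)\cap\mathrm i\operatorname{range}(Q)$ therefore has real dimension at least $(1-\gamma)D$, and $\Sigma\succeq(1-\gamma)P_V$. So we may write $\tilde E=M+G$, where, given $\Pi$, the matrices $G\sim\mathcal N(0,(1-\gamma)P_V)$ and $M\sim\mathcal N(\mu,\Sigma-(1-\gamma)P_V)$ are independent.

\emph{Step 3: small singular values.} Call the pair $(\Pi,M)$ good if $\mathcal A$ holds, $\Delta\le\gamma^4D/64$, and $\Prob(M+G\in\mathcal G\mid\Pi,M)\ge3/4$. By Step 1 and Markov's inequality, the pair is good with probability at least $0.4-o(1)\ge1/3$. Fix a good pair. By symmetry and the law of large numbers, the event
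\[
\langle M,G\rangle\ge0,\qquad\|G\|_F^2\ge(1-3\gamma)D
\]
has probability at least $0.4$. It must meet the event $M+G\in\mathcal G$, so $\|M\|_F^2\le4\gamma D=8\gamma m^2$. By the inequality of arithmetic and geometric means,
\[
4^m|\det M|^2\le(32\gamma m)^m<(m/4)^m.
\]
Lemma \ref{lem:jensen} thus applies to every good pair, and $\Prob(\mathcal A\text{ and }\smin(\tilde E)\le\tau)\ge m^{-35}/15$. Now use \eqref{eq:compare} with $\mathcal B=\mathcal A$ and $F=F_\tau$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:sim}}\label{app:sim}
\begin{proof}
In the linear problem $\y$ is common data, so we may normalize it. After that, each processor needs $\y$ only on its patch, and it keeps the states of its own pixels. A state occupies $O(h\omega)$ bits.

In a local step on level $j$, a state must be written only if its pixel lies within distance $\rho2^j$ of another patch. If $2^j\le\ell$, there are $O(\rho\ell2^{-j})$ such pixels in each of the $O(N/\ell^2)$ patches. If $2^j>\ell$, the whole level has at most $4^{-j}N\le2^{-j}N/\ell$ pixels. In both cases the step costs $O(h\rho\omega2^{-j}N/\ell)$ bits.

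In a global step, let $s_0$ be a corner of a patch. Since $\nu\le n/\ell$, the phase $2\pi\xi\cdot(s-s_0)/n$ is a linear form in $(s-s_0)/\ell$ with coefficients of size at most $2\pi$. A Taylor polynomial of degree $O(\omega)$ approximates its exponential on the patch within $2^{-2\omega-1}$, and the absolute values of its coefficients sum to at most $e^{4\pi}$. It is therefore enough for each processor to write $O(\omega^2)$ averaged moments of each channel, with $O(\omega)$ bits each. The step costs $O(h\omega^3N/\ell^2)$ bits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:embed}}\label{app:embed}
\begin{proof}
Let $\bar\zeta$ be the image that equals $\zeta$ on the wires and vanishes on the free pixels. Then $\|\bar\zeta\|\le\sqrt S\|\zeta\|$. Each part of a gate has at least $cR^2$ pixels, so
\begin{equation}\label{eq:gatesize}
R^2\sum_g\max_i|\zeta_{g,i}|^2\le C\|\bar\zeta\|^2,\qquad\|\f\|\le C\|\bar\zeta\|.
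\end{equation}
The exact solution $\x^*=A_w^{-1}K\f$ minimizes the energy $\mathcal E(\bu)=\|\bu-\f\|_K^2+\bu^\top L_w\bu$. We first construct an image of small energy, and then show that small energy enforces the gate equations.

Let $\nabla_1$ and $\nabla_2$ be the backward differences in the two coordinates. By Lemma \ref{lem:symbol} and $\sigma^2\ge16k$, whenever $\nabla_i^k\bh$ is supported in $\Omega$ we have
\begin{equation}\label{eq:invisible}
\|\nabla_i^k\bh\|_K^2\le3\sup_t\big(t^{2k}e^{-\sigma^2t^2/2}\big)\|\bh\|^2=3\Big(\frac{2k}{e\sigma^2}\Big)^k\|\bh\|^2\le3\cdot16^{-k}\|\bh\|^2.
\end{equation}

\emph{Step 1: the stripes.} For a gate $g$, let $P_g$ be the function on $\mathbb Z^2$ that equals $\zeta_{g,i}-\beta_g/3$ on the rows of class $i$. It has period $6$, and by the gate equation it has mean zero. On such functions the eigenvalues of $\nabla_2$ have modulus at least one. Hence $P_g=\nabla_2^kP_g'$ for a function $P_g'$ of the same kind with $\|P_g'\|_\infty\le C\max_i|\zeta_{g,i}|$. Restrict $P_g'$ to the rectangle $Q_g$ extended downward by $k$ rows, and let $\bh_0$ be the sum of these restrictions over $g$. Set $\bu_0=\f+\nabla_2^k\bh_0$. By \eqref{eq:gatesize},
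\[
\|\bh_0\|\le C\|\bar\zeta\|,\qquad\|\bu_0\|\le C2^k\|\bar\zeta\|.
\]
Different gates do not interfere, so $\bu_0=\zeta_{g,i}$ on the rows of class $i$ in $Q_g$. Call a wire pixel \emph{matched} if it belongs to part $i$ of a gate and lies in a row of class $i$. Then $\bu_0=\bar\zeta$ at all matched pixels.

\emph{Step 2: the other wire pixels.} For every unmatched wire pixel $s$, there is a unit lattice vector $e_s$ such that $s+e_s,\dots,s+ke_s$ are free. Indeed, an unmatched pixel in a gate lies in one of the columns $\pm3R$, $\pm(R+1)$, next to a horizontal run of $2R-2$ free pixels. At a vertex of the circuit that is not a gate, take the direction of a missing edge. At any other pixel of a line, take a direction perpendicular to the line. Define
\[
\bu=\bu_0+\sum_{s\text{ unmatched}}(\bar\zeta-\bu_0)_s\sum_{j=0}^k(-1)^j\binom kj\mathbf 1_{\{s+je_s\}}.
\]
The term belonging to $s$ changes no wire pixel other than $s$. So $\bu=\bar\zeta$ on all wires. Each inner sum is, up to sign, $\nabla_1^k$ or $\nabla_2^k$ applied to a unit vector. Grouping the terms by the four directions gives
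\[
\bu-\f=\nabla_1^k\bh_1+\nabla_2^k\bh_2,\qquad\|\bh_1\|+\|\bh_2\|\le C2^k\|\bar\zeta\|.
\]
Hence $\|\bu\|\le C4^k\|\bar\zeta\|$, and $\|\bu-\f\|_K\le C2^{-k}\|\bar\zeta\|$ by \eqref{eq:invisible}. Edges inside a wire contribute nothing to $\bu^\top L_w\bu$, and the other edges contribute at most $8\cdot2^{-6k}\|\bu\|^2$. Therefore
\[
\mathcal E(\x^*)\le\mathcal E(\bu)\le C4^{-k}\|\bar\zeta\|^2.
\]

We have $\mathcal E(\x)=\mathcal E(\x^*)+\|\x-\x^*\|_{A_w}^2$, and $\|\x^*\|_{A_w}\le\|\f\|$ because $K\preceq A_w$ and $\|K\|\le1$. Lemma \ref{lem:symbol}, with the lower weight bound $2^{-12k}$ and $\sigma\le2^k$, gives $A_w\succeq2^{-14k}I/3$. Consequently,
\begin{equation}\label{eq:energy}
\mathcal E(\x)\le C4^{-k}\|\bar\zeta\|^2,\qquad\|\x-\f\|\le C2^{7k}\|\bar\zeta\|.
\end{equation}

\emph{Step 3: reading the gates.} Let $o_g$ be the largest oscillation of $\x$ on one of the three wires of $g$. A wire is connected by edges of weight one, has at most $S$ pixels, and meets at most $S$ gates. The Cauchy--Schwarz inequality along paths gives $\sum_go_g^2\le S^2\mathcal E(\x)$.

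Put $\mathbf r=\mathcal C\tilde\zeta-\beta$, and let $\tilde P_g$ equal $\tilde\zeta_{g,i}-\beta_g/3$ on the rows of class $i$. Its mean is $r_g/3$. On the core $U_g$ we have $|\x-\f-\tilde P_g|\le o_g$, and so
\[
\|\tilde P_g\|_\infty\le\|(\x-\f)\mathbf 1_{U_g}\|+o_g.
\]
The five nonzero frequencies of $\tilde P_g$ have modulus at least $\pi/3$, and there $\phi\le3e^{-\pi^2\sigma^2/18}\le3e^{-8k}$. Let $\mathcal K_R$ be the restriction of $\mathcal K$ to $[-R,R]^2$. The omitted mass is at most $2e^{-R^2/2\sigma^2}\le2e^{-8k}$. Hence
\[
|r_g|/3\le|(\mathcal K_R*(\x-\f))(s_g)|+o_g+17e^{-8k}\|\tilde P_g\|_\infty .
\]
Take the Euclidean norm over $g$. The cores are disjoint, and the norm of $\mathcal K_R*(\x-\f)$ on $\Omega$ is at most $\|\x-\f\|_K+2e^{-8k}\|\x-\f\|$. Together with \eqref{eq:energy}, this gives
\[
\|\mathbf r\|\le C\big(S\sqrt{\mathcal E(\x)}+e^{-8k}\|\x-\f\|\big)\le CS2^{-k}\|\bar\zeta\|\le CS^{3/2}2^{-k}\|\zeta\|.\qedhere
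\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We use the notation of Section \ref{sec:family} and Appendix \ref{app:entropy}. Since $m\ge\ell^{1/3}\ge C_0^{1/3}$, we may take $m$ as large as needed. By \eqref{eq:count}, it suffices to derive a contradiction from the assumption $B\le\delta Jqm^2/24$.

\emph{Step 1: three random solves.} Choose the sign matrices $X_{j,i}$ independently and uniformly, and put $E_j=q^{-1/2}\sum_iX_{j,i}$. Independently, choose $\bb^1,\bb^2,\bb^3$ uniformly from $\{\tau,2\tau,\dots,1\}^m\subset\mathbb C^m$. Let $\chi_j=1$ if $\smin(E_j)\ge m^{-40}$, and $\chi_j=0$ otherwise.

For $a=1,2,3$, give window $j$ the data $\mathbf c=\chi_j\sqrt q\,\bb^a$, and run the solver with the weights $w(X)$ and the corresponding right-hand side $K\f$. The pads that carry these data have fixed positions, so the right-hand side depends only on $\bb^a$ and $(\chi_j)$. Let $\mathcal S$ be the event that all three outputs are $\epsilon$-accurate. By averaging, we can fix the random seed so that $\Prob(\mathcal S)\ge0.7$.

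Let $\tilde\z_j^a\in\mathbb C^m$ be the output of run $a$ at the input ports of window $j$. The system $E_j\z=\chi_j\bb^a$ has a solution of norm at most $m^{41}$. Apply Lemma \ref{lem:window} to each window and Theorem \ref{thm:embed} to their union. Since $m\le\ell$, $q\le\ell^{720}$ and $S\le C\ell^2$, on $\mathcal S$ we get
\[
\sum_j\|E_j\tilde\z_j^a-\chi_j\bb^a\|^2\le\ell^{C}4^{-k}J,
\]
where $C$ does not depend on $C_1$. We fix $C_1$ so that the right side is at most $\ell^{-70}J\le m^{-70}J$. Let $\mathcal R_j$ be the event that $\mathcal S$ holds and $\|E_j\tilde\z_j^a-\chi_j\bb^a\|>\tau$ for some $a$. Then
\begin{equation}\label{eq:avg1}
\frac1J\sum_j\Prob(\mathcal R_j)\le3m^{-40}.
\end{equation}

\emph{Step 2: the information revealed.} After the three runs, the processor that holds the inputs of window $j$ writes one more bit, which says whether $\max_a\|\tilde\z_j^a\|\le m^2$. Put $\Theta=(\theta(w(X)),(\chi_j)_j,\mathbf 1_{\mathcal S})$. Let $\Pi$ consist of $\bb=(\bb^1,\bb^2,\bb^3)$, $\Theta$, the three boards padded to length $B$, and these $J$ bits.

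By \eqref{eq:smallball}, $\Prob(\chi_j=0)\le3m^{-78}$, and so $H(\chi_j)\le m^{-77}$. With \eqref{eq:count}, this gives $H(\Theta)\le2Jm^{-77}$. The matrices $X_{j,i}$ and $\bb$ are independent, so
\begin{equation}\label{eq:avg2}
\frac1J\sum_j\sum_iI(X_{j,i};\Pi)\le\frac{I(X;\Pi)}J\le\frac{H(\Theta)+3B+J}J\le\frac{\delta qm^2}4.
\end{equation}

Next consider the total correlation of all $Jq$ matrices. By independence,
\[
\TC(X\mid\bb,\Theta)\le H(X)-H(X\mid\bb,\Theta)\le H(\Theta).
\]
Now reveal the written bits one at a time. Given $\bb$, $\Theta$ and the earlier bits, the writer is determined, and its bit is a function of at most one matrix $X_{j,i}$. Revealing the bit lowers the conditional entropies of $X$ and of that matrix by the same amount. It does not raise the conditional entropy of any other matrix. So the total correlation does not increase, and $\TC(X\mid\Pi)\le H(\Theta)$. Subadditivity of entropy over the windows then gives
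\begin{equation}\label{eq:avg3}
\frac1J\sum_j\TC(X_{j,1},\dots,X_{j,q}\mid\Pi)\le\frac{\TC(X\mid\Pi)}J\le2m^{-77}.
\end{equation}
By Markov's inequality, there is a window $j$ whose terms in \eqref{eq:avg1}, \eqref{eq:avg2} and \eqref{eq:avg3} are all at most four times the stated bounds. For this window, $\Pi$ satisfies the hypotheses of Lemma \ref{lem:key}.

\emph{Step 3: the contradiction.} Let $\mathcal A$ be the event that $\mathcal S$ holds, $\chi_j=1$, and $\max_a\|\tilde\z_j^a\|\le m^2$. It is determined by $\Pi$. If $\mathcal S$ holds, $\mathcal R_j$ fails and $\smin(E_j)\ge1/m$, then $\|\tilde\z_j^a\|\le m(\sqrt m+\tau)\le m^2$, so $\mathcal A$ holds. By \eqref{eq:smallball}, $\Prob(\mathcal A)\ge0.7-o(1)\ge1/2$. Lemma \ref{lem:key} gives
\begin{equation}\label{eq:lower}
\Prob\big(\mathcal A\text{ and }\smin(E_j)\le2\tau\big)\ge m^{-35}/20.
\end{equation}

On the other hand, let $\bu$ be a unit left singular vector for $\smin(E_j)$, chosen as a function of $E_j$. It is independent of $\bb$. If the event in \eqref{eq:lower} holds and $\mathcal R_j$ fails, then
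\[
|\bu^*\bb^a|\le\|E_j\tilde\z_j^a-\bb^a\|+\smin(E_j)\|\tilde\z_j^a\|\le3\tau m^2,\qquad a=1,2,3.
\]
Some coordinate of $\bu$ has modulus at least $m^{-1/2}$. Given $\bu$ and the other coordinates of $\bb^a$, the inequality confines that coordinate of $\bb^a$ to an interval of length $6\tau m^{5/2}$. This has probability at most $(6m^{5/2}+1)\tau\le m^{-12}$. The three vectors are independent, so the probability in \eqref{eq:lower} is at most $m^{-36}+12m^{-40}$. For large $m$ this is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tv}}\label{app:tv}
\begin{proof}
We turn the nonlinear solver into a patch solver for a hard family, with $p=0$, weights in $[1/n,1]$ and accuracy $1/n$. These parameters satisfy \eqref{eq:range}. Let $k$ be as in Section \ref{sec:family}, and take $\alpha=2^{-4k}=n^{-O(1)}$ in the definition of $\mathcal F$.

We first label the pixels of the circuit for $X$. Label a wire through a port by whether the port is horizontal or vertical, and by the parity of its position along its row or column of tiles. Label every other wire by its number within its tile, and label the free pixels like a checkerboard. Use disjoint sets of labels for these three purposes. The number of labels is bounded by an absolute constant. Different wires touch only inside a gate, so neighboring pixels have equal labels exactly when they lie in the same wire. Replace the labels by equally spaced gray levels in $(0,1/2]$, and call the resulting image $\bv$. Inside a lower array it depends only on the matrix stored there, and elsewhere it is fixed.

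The function $\psi(t)=\alpha\sqrt{t^2+\alpha^2}$ satisfies
\[
|\psi'|\le\alpha,\qquad\psi''(t)=(1+t^2/\alpha^2)^{-3/2},\qquad|\psi'''|\le3/\alpha.
\]
The Jacobian $\mathcal F'(\bv)$ equals $A_w$ with $w_e=\psi''(v_s-v_t)$. These weights equal one inside the wires, and they lie in $[\alpha^3,C\alpha^3]\subset[2^{-12k},2^{-6k}]$ on all other edges. So they form a hard family.

We have $\|A_w^{-1}\|\le n^{O(1)}$ and $\|\mathcal F'(\x)-A_w\|\le C\alpha^{-1}\|\x-\bv\|$. Hence there is an absolute constant $a\ge1$ such that $\|A_w^{-1}\|\le n^a$ and the following holds for $\|\bh\|\le n^{-a}$. The map
\[
\mathbf e\mapsto\mathbf e-A_w^{-1}(\mathcal F(\bv+\mathbf e)-\mathcal F(\bv)-\bh)
\]
is a contraction of the ball of radius $2\|A_w^{-1}\|\|\bh\|$, and its fixed point gives
\begin{equation}\label{eq:linearize}
\|\mathcal F^{-1}(\mathcal F(\bv)+\bh)-\bv-A_w^{-1}\bh\|\le n^a\|\bh\|^2.
\end{equation}

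Now let $\y$ be a common right-hand side for the linear problem, normalized by $\|\y\|=1$, and put $t=n^{-a-2}$. Each processor knows $\bv$ up to distance $\ell/5$ from its patch. By truncating the kernel at that distance, the processors form, without communication, their parts of a vector $\mathcal F(\bv)+t\y+\bh'$ with
\[
\|\bh'\|\le Cne^{-c\ell^2/\sigma^2}.
\]
This is smaller than any fixed power of $1/n$. For large $n$, the entries of the vector have modulus at most one. The processors run the nonlinear solver on it, obtain $\hat\x$, and output $\x=(\hat\x-\bv)/t$.

Choose $C_2\ge a+4$ so that also $\alpha\ge n^{-C_2}$. By \eqref{eq:linearize}, $\|\x-A_w^{-1}\y\|\le Cn^{-2}$ with probability at least $0.9$. Since $\|A_w\|\le9$, the vector $\x$ is then $1/n$-accurate for large $n$. Theorem \ref{thm:main} gives $B\ge c_0N/(\sigma^2\log\ell)\ge cN/\log^2n$.
\end{proof}

\end{document}
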